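# A short convergence proof for dual block coordinate ascent

Claude

*Autonomous unpublished manuscript*

We give a short proof of Tseng's convergence theorem for dual block coordinate ascent. The theorem concerns linearly constrained separable convex programs that satisfy a relative interior/polyhedral constraint qualification. The coupling block has a strictly convex co-finite cost, and every other block has a co-finite cost or a constraint matrix of full column rank. Our proof rests on one elementary lemma about the Fenchel–Young gap, and it does not need Tseng's assumption that the costs are continuous on their domains. A brief supplement replaces the essentially cyclic order by any order that selects every block infinitely often.

*Key words:* Dual block coordinate ascent, Fenchel–Young inequality, Dykstra's algorithm, constraint qualification.

## 1. Introduction

In 1993, Tseng [13] showed that Han's decomposition methods [7, 8] and the method of multipliers are instances of a single dual block coordinate ascent algorithm. His main theorem [13, Theorem 3.1] says that, under curvature, growth, continuity and qualification assumptions, and with an essentially cyclic order, the primal iterates are bounded and cluster only at optimal solutions. The difficulty is that the dual functional need not be differentiable or strictly concave, and its level sets may be unbounded. Tseng gets around this by working with directional derivatives of the primal costs. Can one avoid this detour and pass to the limit directly in the duality gap?

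Our main result is a proof that does so. The duality gap is a sum of nonnegative Fenchel–Young gaps, one for each block, and we evaluate it at the point supplied by the constraint qualification. In a block where this point is relatively interior to the domain, the dual iterates turn out to be bounded, apart from a component that does not affect the gap. In a polyhedral block no bound is needed, because the gap has only finitely many possible zero sets. Boundedness, feasibility and optimality then take a few lines each.

The proof covers all of Tseng's theorem and quotes only textbook convex analysis. It also shows that his continuity assumption is superfluous and that the dual values converge to the optimal value. The other proofs known to us, such as those in [3–8, 11], treat special cases: a quadratic coupling cost, or Bregman projection onto an intersection of convex sets.

Sections 2 and 3 state the problem, the algorithm and the theorem. Section 4 compares our argument with earlier ones and identifies what it borrows. Section 5 contains the whole proof. Section 6, which the proof does not use, relaxes the order of iteration.

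All spaces are Euclidean. We write ri for relative interior, and $\operatorname{dom}h$, $\partial h$ and $h^*$ for the effective domain, subdifferential and conjugate of a proper closed convex function $h$. We call $h$ *co-finite* if $h^*$ is finite everywhere. The *gap function* of $h$ is

$$G(z,u)=h(z)+h^*(u)-\langle u,z\rangle .$$

Thus $G(\cdot,u)$ is the function $h-\langle u,\cdot\rangle$ minus its infimum. The function $G$ is nonnegative and jointly lower semicontinuous, and by [12, Theorem 23.5],

$$G(z,u)=0\iff u\in\partial h(z)\iff z\in\partial h^*(u). \tag{1.1}$$

We use three more standard facts.

- **(F1)** $h$ is continuous relative to $\operatorname{ri}(\operatorname{dom}h)$ [12, Theorem 10.1].
- **(F2)** If $h^*$ is finite everywhere, then $\partial h^*$ maps bounded sets to bounded sets [12, Theorem 24.7].
- **(F3)** A polyhedron has finitely many faces [12, Theorem 19.1].

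The next two are needed only for part (b) of the theorem.

- **(F4)** The subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials, provided some point lies in the domain of each polyhedral summand and in the relative interior of the domain of each other summand [12, Theorem 23.8].
- **(F5)** If one level set $\{h\le\alpha\}$ is nonempty and bounded, then all level sets of $h$ are bounded [12, Corollary 8.7.1].

## 2. Problem description

Let $f_k$ be a proper closed convex function on $\mathbb R^{m_k}$, for $k=0,\dots,K$. The problem, in the variable $x=(x_0,\dots,x_K)$, is

$$\begin{aligned}&\text{minimize} && f(x)=f_0(x_0)+\dots+f_K(x_K)\\ &\text{subject to} && A_kx_0+B_kx_k=b_k,\quad k=1,\dots,K,\end{aligned}\tag{2.1}$$

where the matrices $A_k,B_k$ and vectors $b_k$ have compatible sizes. Let $X$ be the affine set defined by the constraints. Two assumptions are in force throughout.

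**Assumption A.** The function $f_0$ is strictly convex and co-finite. For each $k\ge1$, $f_k$ is co-finite or $B_k$ has full column rank.

**Assumption B.** There are $\bar k\in\{0,\dots,K\}$ and $y\in X\cap\operatorname{dom}f$ such that $y_k\in\operatorname{ri}(\operatorname{dom}f_k)$ for $k\le\bar k$, and $f_k$ is polyhedral for $k>\bar k$.

These are the assumptions of [13], less the requirement that each $f_k$ be continuous on its domain.

For multipliers $p=(p_1,\dots,p_K)$, the Lagrangian and the dual functional are

$$L(x,p)=f(x)+\sum_{k=1}^K\langle p_k,\,b_k-A_kx_0-B_kx_k\rangle,\tag{2.2}$$

$$q(p)=\inf_xL(x,p)=\sum_{k=1}^K\langle p_k,b_k\rangle-f_0^*\Big(\sum_{k=1}^KA_k^{\mathrm T}p_k\Big)-\sum_{k=1}^Kf_k^*(B_k^{\mathrm T}p_k).\tag{2.3}$$

As an infimum of affine functions, $q$ is concave and upper semicontinuous. Weak duality reads

$$q(p)\le L(x,p)=f(x)\qquad\text{for all }x\in X\text{ and all }p.\tag{2.4}$$

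We do not need to know in advance that (2.1) has a solution or that strong duality holds.

## 3. Algorithm description

The dual block coordinate ascent (DBCA) algorithm of [13] improves one multiplier block at a time.

**DBCA algorithm.** Start from any $p^0$ with $q(p^0)>-\infty$. For $r=1,2,\dots$, select $s^r\in\{1,\dots,K\}$ and take

$$p^r\in\arg\max\{q(p)\mid p_k=p_k^{r-1}\text{ for all }k\ne s^r\}.\tag{3.1}$$

Assumption A makes $f_0^*$ differentiable [12, Theorem 26.3]. The primal iterates $x^r=(x_0^r,\dots,x_K^r)$ start from arbitrary $x_1^0,\dots,x_K^0$ and satisfy

$$x_0^r=\nabla f_0^*\Big(\sum_{k=1}^KA_k^{\mathrm T}p_k^r\Big),\tag{3.2}$$

$$A_kx_0^r+B_kx_k^r=b_k\quad\text{and}\quad B_k^{\mathrm T}p_k^r\in\partial f_k(x_k^r)\qquad\text{for }k=s^r,\tag{3.3}$$

$$x_k^r=x_k^{r-1}\qquad\text{for }k\notin\{0,s^r\}.\tag{3.4}$$

The existence of such iterates is discussed in [13, Section 3]. The convergence theorem, there as here, takes them as given.

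**Essentially cyclic order.** For some integer $T$, every index $1,\dots,K$ occurs among any $T$ consecutive terms of $s^1,s^2,\dots$.

**Theorem 3.1.** *Let Assumptions A and B hold, and let $\{p^r\}$ and $\{x^r\}$ satisfy (3.1)–(3.4) with an essentially cyclic order.*

(a) *The sequence $\{x^r\}$ is bounded, and each of its cluster points solves (2.1). Moreover, $q(p^r)$ converges to the optimal value of (2.1).*

(b) *If the maximizers of $q$ form a bounded set, then $\{p^r\}$ is bounded, and each of its cluster points maximizes $q$.*

Dropping continuity does enlarge the class of problems. For example, the function equal to $\beta^2/\alpha$ for $\alpha>0$, to $0$ at the origin and to $\infty$ elsewhere is closed and convex, but is not continuous on its domain.

## 4. Relation with earlier proofs

From Tseng's proof [13, Section 6] we keep the outline: boundedness, then feasibility, then optimality. The decomposition (5.1) and the ascent estimate (5.4) below are forms of the computations in his Lemma 6.2. We also use the rank condition and the essentially cyclic order as he does.

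The difference is that Tseng evaluates the gap at an optimal solution to bound the primal iterates, whereas we evaluate it at the point $y$ of Assumption B to control the dual iterates. This removes four parts of his argument:

1. the preliminary proof that an optimal solution exists (his Lemma 2.1);
2. two results on directional derivatives, giving upper semicontinuity and a compactness criterion, which he imports from [14] (his Lemma 6.1);
3. the separate argument that keeps cluster points in the domains of the costs that are not co-finite (most of his Lemma 6.4);
4. the closing construction of feasible directions, with its two perturbation parameters and iterated limit.

Lemma 5.1 below, which we prove in full, replaces all four.

The ingredients of that lemma have precedents. Han [7] bounds the multipliers by means of an interior point. Factoring out a subspace under a relative interior condition is a classical device, applied to unbounded dual sequences by Auslender, Cominetti and Crouzeix [1]; see also Wang and Pong [15, Proposition 3.3]. Finiteness of the set of faces underlies the usual active set arguments. Our contribution is to apply these devices to each block's gap separately, so that the polyhedral and nonpolyhedral blocks never have to be handled together.

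Closing the duality gap along a subsequence is also the strategy of Gaffke and Mathar [6] and Pang [11], who build on Boyle and Dykstra [4]. Their arguments need no constraint qualification. However, they use a quadratic $f_0$ to obtain square-summable steps, which they balance against the growth of the multipliers. We need neither estimate. The analyses of Bauschke and Lewis [3] and of Bregman, Censor and Reich [5] allow a nonquadratic $f_0$, but require it to be differentiable on the interior of its domain and take the other costs to be indicator functions.

## 5. Convergence proof for the DBCA algorithm

The lemma concerns a single convex function and makes no reference to the algorithm.

**Lemma 5.1.** *Let $h$ be a proper closed convex function with gap function $G$, and let $G(z^r,u^r)=0$ for all $r$. Suppose that*

(i) *$\{G(y,u^r)\}$ is bounded for some $y\in\operatorname{ri}(\operatorname{dom}h)$, or*

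(ii) *$h$ is polyhedral.*

*Then:*

(a) *If $h$ is co-finite, then $\{z^r\}$ is bounded.*

(b) *If $z^r\to z$, then $G(z,u^r)\to0$.*

(c) *Let* (i) *hold and let $h$ be strictly convex. If $z^r\to z$, $w^r\to w$ and $G(w^r,u^r)\to0$, then $w=z$.*

**Proof.** *Case* (i). Let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}h$. Replacing $u^r$ by its orthogonal projection onto $V$ changes $h-\langle u^r,\cdot\rangle$ by a constant, and so leaves $G(\cdot,u^r)$ unchanged. We may therefore assume $u^r\in V$.

By (F1), there is $\varepsilon>0$ such that $h(y+d)\le h(y)+1$ whenever $d\in V$ and $\|d\|\le\varepsilon$. For such $d$,

$$0\le G(y+d,u^r)\le G(y,u^r)+1-\langle u^r,d\rangle .$$

Hence $\varepsilon\|u^r\|\le G(y,u^r)+1$, so $\{u^r\}$ is bounded. Since $z^r\in\partial h^*(u^r)$, part (a) follows from (F2).

Now let $z^r\to z$, and let $u$ be a cluster point of $\{u^r\}$. Lower semicontinuity gives $G(z,u)=0$. In particular $h(z)$ is finite, and

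$$0\le G(z,u^r)=G(z,u^r)-G(z^r,u^r)=h(z)-h(z^r)+\langle u^r,z^r-z\rangle .$$

The right side has upper limit at most $0$, because $h$ is closed and $\{u^r\}$ is bounded. This proves (b). In (c), lower semicontinuity also gives $G(w,u)=0$. Then $z$ and $w$ both minimize the strictly convex function $h-\langle u,\cdot\rangle$, so $w=z$.

*Case* (ii). The zero set $Z^r=\partial h^*(u^r)$ of $G(\cdot,u^r)$ is closed and contains $z^r$. It is the projection of the face of the epigraph of $h$ on which $(z,\alpha)\mapsto\alpha-\langle u^r,z\rangle$ is least. By (F3), only finitely many distinct sets $Z^r$ occur. If $h$ is co-finite, each is bounded by (F2), which proves (a). If $z^r\to z$, the sets $Z^r$ that miss $z$ all miss one neighbourhood of $z$. So $z\in Z^r$ for all large $r$, which proves (b). □

**Proof of Theorem 3.1.** Let $G_k$ be the gap function of $f_k$. Put $u_0^r=\sum_{k=1}^KA_k^{\mathrm T}p_k^r$, and $u_k^r=B_k^{\mathrm T}p_k^r$ for $k\ge1$. By (3.1) and (2.4), $q(p^r)$ is nondecreasing and at most $f(y)$, so it converges. Subtracting (2.3) from (2.2) gives, for every $x$,

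$$L(x,p^r)-q(p^r)=\sum_{k=0}^KG_k(x_k,u_k^r).\tag{5.1}$$

From now on let $r\ge T$. For $k\ge1$, let $\tau(k,r)$ be the last iteration up to $r$ at which block $k$ was selected. Neither $p_k$ nor $x_k$ has changed since then, so (3.2), (3.3) and (1.1) give

$$G_k(x_k^r,u_k^r)=0,\qquad k=0,\dots,K,\tag{5.2}$$

$$B_kx_k^r=b_k-A_kx_0^{\tau(k,r)},\qquad k=1,\dots,K.\tag{5.3}$$

Taking $x=y$ in (5.1) shows that $G_k(y_k,u_k^r)\le f(y)-q(p^0)$. By Assumption B, Lemma 5.1 therefore applies to each $f_k$ and the sequence $\{(x_k^r,u_k^r)\}$, as well as to any subsequence. Case (i) holds for $k\le\bar k$, in particular for $k=0$, and case (ii) holds for $k>\bar k$.

*Boundedness.* By Lemma 5.1(a), $\{x_k^r\}$ is bounded whenever $f_k$ is co-finite, and this includes $k=0$. For every other $k$, the matrix $B_k$ has full column rank, so $\{x_k^r\}$ is bounded by (5.3).

*Feasibility.* The vectors $p^r$ and $p^{r+1}$ differ only in block $s^{r+1}$, and $x^{r+1}$ satisfies the constraint of that block. Hence $L(x^{r+1},p^r)=L(x^{r+1},p^{r+1})$, which equals $q(p^{r+1})$ by (5.1) and (5.2). Taking $x=x^{r+1}$ in (5.1) now gives

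$$G_0(x_0^{r+1},u_0^r)\le q(p^{r+1})-q(p^r)\to0.\tag{5.4}$$

By Lemma 5.1(c), every cluster point $(z,w)$ of the bounded sequence $\{(x_0^r,x_0^{r+1})\}$ has $w=z$. Thus

$$x_0^{r+1}-x_0^r\to0.\tag{5.5}$$

Since $r-\tau(k,r)<T$, it follows from (5.3) and (5.5) that

$$A_kx_0^r+B_kx_k^r-b_k=A_k\big(x_0^r-x_0^{\tau(k,r)}\big)\to0,\qquad k=1,\dots,K.\tag{5.6}$$

*Optimality.* Let $x^r\to\bar x$ along a subsequence. Then $\bar x\in X$ by (5.6). Along that subsequence, (5.1) and Lemma 5.1(b) give

$$f(\bar x)-q(p^r)=\sum_{k=0}^KG_k(\bar x_k,u_k^r)\to0 .$$

So $f(\bar x)=\lim_r q(p^r)$, and $\bar x$ is optimal by (2.4). This proves (a).

*The dual iterates.* We first check that $q$ has a maximizer. The point $\bar x$ minimizes the sum of the functions $x\mapsto f_k(x_k)$ and the indicator function of $X$. By (F4) and Assumption B, $\partial f(\bar x)$ contains a vector normal to $X$, that is, one of the form $(\sum_kA_k^{\mathrm T}\bar p_k,B_1^{\mathrm T}\bar p_1,\dots,B_K^{\mathrm T}\bar p_K)$. Then $\bar x$ minimizes $L(\cdot,\bar p)$, so $q(\bar p)=f(\bar x)=\max q$.

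If the set of maximizers is bounded, (F5) applied to $-q$ shows that $\{p\mid q(p)\ge q(p^0)\}$ is bounded. This set contains every $p^r$. Since $q(p^r)\to\max q$ and $q$ is upper semicontinuous, every cluster point of $\{p^r\}$ maximizes $q$. This proves (b). □

## 6. Extension to free-steering orders

An order is *free-steering* if it selects every block infinitely often. Noncyclic orders were studied by Hundal and Deutsch [9] for Dykstra's algorithm, and free-steering orders by Kiwiel [10] for strictly convex costs with linear constraints. We treat them here by combining Lemma 5.1 with a familiar device for random projection methods (see, for example, [2]): wait for the first selection of a constraint that a given cluster point violates.

**Proposition 6.1.** *Under Assumptions A and B, the conclusions of Theorem 3.1 hold for all sequences satisfying (3.1)–(3.4) with a free-steering order.*

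**Proof.** Let $T$ now be an iteration by which every block has been selected. The proof of Theorem 3.1 is unchanged, except for the derivation of (5.6). Since $\tau(k,r)\to\infty$, it suffices to show that $\{x_0^r\}$ converges.

Choose a cluster point $\bar x$ of $\{x^r\}$ that satisfies as many of the $K$ constraint blocks as possible, and let $J$ be the set of their indices. Let $r$ run through a subsequence along which $x^r\to\bar x$. Let $t(r)$ be the first iteration after $r$ that selects a block outside $J$, with $t(r)=\infty$ if there is none. For $r\le i<t(r)$ we have $L(\bar x,p^i)=L(\bar x,p^r)$, so by (5.1),

$$G_0(\bar x_0,u_0^i)\le L(\bar x,p^i)-q(p^i)\le L(\bar x,p^r)-q(p^r).$$

The right side tends to $0$ by (5.1) and Lemma 5.1(b). Therefore

$$\sup_{r\le i<t(r)}\|x_0^i-\bar x_0\|\to0.\tag{6.1}$$

Indeed, otherwise a sequence of such points $x_0^i$ would converge to a point other than $\bar x_0$, contrary to Lemma 5.1(c) with the constant sequence $\bar x_0$ in the role of $\{w^r\}$.

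If $J=\{1,\dots,K\}$, then $t(r)=\infty$, and (6.1) is the required convergence. Otherwise $t(r)$ is finite. After passing to a further subsequence, $s^{t(r)}$ is a fixed index $s\notin J$, and $x^{t(r)}$ converges to some $\hat x$. This cluster point satisfies constraint $s$ by (3.3), and $\hat x_0=\bar x_0$ by (6.1) and (5.5).

For $k\in J$, the vector $B_kx_k^{t(r)}$ equals either $B_kx_k^r$ or $b_k-A_kx_0^i$ with $r<i<t(r)$. In both cases it tends to $b_k-A_k\bar x_0$. So $\hat x$ satisfies all constraints in $J\cup\{s\}$, which contradicts the choice of $\bar x$. □
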